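# Minimum Complexity Pursuit: The Cost of Fitting the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum complexity pursuit (MCP) recovers an $n$-dimensional signal from $d$ Gaussian measurements by choosing the solution of the measurement equations whose $m$-bit quantization has the least Kolmogorov complexity. For noisy data it has been replaced by variants that must be told the signal's complexity or the noise level. We ask what happens if the original algorithm is kept, so that it fits the noise exactly. For noise of variance $\sigma^2$ that is independent of the matrix, we prove that MCP is stable. For simple signals and fine quantization, its squared error is asymptotic to $\sigma^2n/(n-d)$. For adversarial noise of the same energy and $d=o(n)$, it is unstable: its worst-case error is asymptotic to $\sqrt{2\pi ed}\,2^m\sigma^2/n$. We also determine, to exponential order, the fraction of noise vectors that produce each intermediate error.

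## I. Introduction

Occam's razor recommends the simplest explanation that agrees with the data. When the data are noisy, exact agreement forces the explanation to describe the noise too, and it is unclear whether simplicity still points toward the truth.

For linear measurements, the razor was formalized by Donoho, Kakavand and Mammen [1]. Jalali and Maleki [2] extended it to real-valued signals under the name minimum complexity pursuit. To handle noise, Jalali, Maleki and Baraniuk [3], [4] changed the algorithm to least squares over all vectors no more complex than the signal. That algorithm is stable, but it must be given the complexity of the unknown signal.

Was the change necessary? What error does the original MCP make on noisy data, and does it matter how the noise is chosen?

The analysis in [3] does not settle these questions, because it needs more measurements than there are bits in the description of a candidate. At fine resolution, an exact solution of the noisy equations spends an unbounded number of bits per measurement on the noise alone.

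In this paper, we find the cost of describing the noise to within $o(d)$ bits, and we use it to locate the minimizer. For independent noise, MCP is stable without tuning, and for simple signals its error has an explicit limit that does not depend on the universal computer. For noise chosen with knowledge of the matrix, the error is quadratic in the noise amplitude and doubles with each extra bit of resolution. To our knowledge, these are the first results on the unmodified MCP when the noise exceeds the quantization level.

Section II fixes the notation. Section III states the results for independent noise, and Section IV proves them. Section V treats adversarial noise. Section VI discusses related work, and Section VII concludes. Appendix A contains four lemmas used in the proofs.

## II. Definitions

### A. Notation

Norms are Euclidean and logarithms are natural unless a base is shown. All parameters may depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$.

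The matrix $A\in\mathbb R^{d\times n}$ has i.i.d. $\mathcal N(0,1)$ entries. Its row space is $\mathcal R$, the orthogonal projection onto $\mathcal R$ is $\Pi$, and $A^+=A^T(AA^T)^{-1}$. Inside $\mathcal R$, let $\mathcal B(s)$ be the centered ball of radius $s$, and let $\gamma_\tau$ be the law $\mathcal N(0,\tau I)$, with density $\varphi_\tau$. By Stirling's formula,
$$\operatorname{vol}\mathcal B(s)=(2\pi e s^2/d)^{d/2}e^{o(d)}.\tag{1}$$
Let $\nu_\tau$ be the distribution on $\mathbb Z^n$ with $\nu_\tau(\ell)\propto e^{-\|\ell\|^2/(2\tau)}$. Finally, define
$$\Lambda(t)\triangleq\tfrac12(\log t+t^{-1}-1).$$
This function decreases to $\Lambda(1)=0$ and then increases. For $t\ge1/2$ it is $\frac12$-Lipschitz in $\log t$.

### B. Kolmogorov complexity

Let $K$ denote prefix Kolmogorov complexity, in bits, on any fixed optimal universal computer. It satisfies Kraft's inequality $\sum_v2^{-K(v)}\le1$. For $u\in\mathbb R^n$, let $[u]_m=2^{-m}\lfloor2^mu\rfloor$ coordinatewise. Following [3], the Kolmogorov information dimension of a signal $x$ is $\kappa_{m,n}=K([x]_m)/m$.

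## III. Minimum complexity pursuit

A deterministic signal $x\in[0,1]^n$ is observed as $y=Ax+w$. MCP returns
$$\hat x\in\arg\min\{K([u]_m):\ u\in\mathbb R^n,\ Au=y\}.\tag{2}$$
Our results hold for all minimizers simultaneously. We search over $\mathbb R^n$ because noisy equations need not have a solution in the unit cube. Restricting the search to the cube changes nothing when the minimizers of (2) already lie in it.

Let $\sigma$ be the noise level, and define
$$\sigma_*^2\triangleq\frac{n\sigma^2}{n-d},\qquad \eta\triangleq\frac{n2^{-m}}{\sqrt{2\pi d}}.$$
When $d=o(n)$, $\eta$ is the residual per measurement that can be canceled by moving within one quantization cell. Throughout, we assume
$$\frac dn\to\delta\in[0,1),\quad \frac\eta\sigma\to\theta\in[0,1],\quad \log(nm)=o(d),\quad n4^{-m}\log n=o(\sigma^2),\quad \sigma\le n^{O(1)}.\tag{3}$$
The fourth condition makes the quantization error small relative to the noise. It forces $\theta=0$ whenever $\delta>0$.

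**Definition 1.** The *complexity per measurement* of $x$ is
$$\beta\triangleq\min_{v}\left\{\frac{K(v)\log2}{d}+\frac12\log\Big(1+\frac{\|x-v\|^2}{\sigma_*^2}\Big)\right\},$$
where $v$ ranges over $2^{-m}\mathbb Z^n\cap[0,1]^n$.

Thus $\beta\to0$ exactly when $x$ is within $o(\sigma)$ of a grid point of complexity $o(d)$.

**Theorem 1.** *Let $w$ be independent of $A$, with $\|w\|^2/(d\sigma^2)\to1$ in probability. For every sequence of signals and every $\epsilon>0$, with high probability,*
$$\|\hat x-x\|^2\le(e+\epsilon)e^{2\beta}\sigma_*^2=(e+\epsilon)\min_v2^{2K(v)/d}\big(\sigma_*^2+\|x-v\|^2\big).$$

**Theorem 2.** *If, in addition, $\beta\to0$, then*
$$\frac{\|\hat x-x\|^2}{\sigma^2}\to\frac{1-\theta^2}{1-\delta}\qquad\text{in probability.}$$

The next corollary specializes these theorems to Gaussian noise and the resolution $2^{-m}\approx1/n$ used in the estimates of [3].

**Corollary 1.** *Let $m=\lceil\log_2n\rceil$, $\log n=o(d)$, $d/n\to\delta<1$, and $w\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$ fixed. With high probability,*
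$$\|\hat x-x\|^2\le 3\cdot2^{2\kappa_{m,n}m/d}\,\frac{\sigma^2}{1-\delta}.$$
*If $\kappa_{m,n}m=o(d)$, then $\|\hat x-x\|^2\to\sigma^2/(1-\delta)$ in probability.*

*Proof:* Conditions (3) hold with $\theta=0$. Take $v=[x]_m$, for which $\|x-v\|^2\le1/n$. $\square$

So $O(\kappa_{m,n}\log n)$ measurements give stability even when neither $\kappa_{m,n}$ nor $\sigma$ is known. Knowing the complexity buys consistency: the squared error of the algorithm in [3] is $O(\sigma^2\kappa_{m,n}m/d)$, whereas that of (2) does not tend to zero.

Theorem 2 has a geometric reading. Every solution of $Au=y$ has error $A^+w$ in the row space, with squared norm about $\sigma^2\delta/(1-\delta)$. At fine resolution ($\theta=0$), MCP adds an error in the null space whose squared norm is asymptotic to $\sigma^2$ at every sampling rate. Coarser quantization acts as a regularizer, and at $\theta=1$ the squared error is $o(\sigma^2)$.

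## IV. Stability analysis of MCP

We first construct a cheap solution of the noisy equations. We then show that no solution at the wrong distance from $x$ is as cheap.

### A. Quantization cells

In all remaining proofs, including the appendix, we change coordinates by $u\mapsto2^mu-\frac12\mathbf 1$ and multiply $w,\sigma,\sigma_*,\eta$ by $2^m$, keeping the same symbols. The quantization cells become $c+[-\frac12,\frac12)^n$ for $c\in\mathbb Z^n$, and
$$\eta=n/\sqrt{2\pi d},\qquad \sigma^2/(n\log n)\to\infty .$$
Set $k(c)=K(2^{-m}c)\log2$, so that $\sum_ce^{-k(c)}\le1$. Call $c$ *feasible* if its cell contains a solution of $Au=y$. Let $\hat c$ be the center of the cell containing $\hat x$. Then $\|\hat x-\hat c\|\le\sqrt n=o(\sigma)$, so it suffices to locate $\hat c$.

Below, $\epsilon>0$ is a small constant. The symbol $O(\epsilon d)$ denotes a term bounded, for large $n$, by an absolute constant times $\epsilon d$.

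Let $z=A^+w$ and $\mathcal Z=\Pi[-\frac12,\frac12]^n$. The equations read $\Pi(u-x)=z$, so
$$z-\Pi(c-x)\in(1-\epsilon)\mathcal Z\ \Rightarrow\ c\text{ feasible}\ \Rightarrow\ z-\Pi(c-x)\in\mathcal Z.\tag{4}$$
Let $v\in\mathbb Z^n$ index a minimizer in Definition 1, and put
$$z_v=z+\Pi(x-v),\quad r^2=\frac dn\sigma_*^2,\quad r_v^2=\frac dn\big(\sigma_*^2+\|x-v\|^2\big),\quad L=\log\frac{\operatorname{vol}\mathcal B(r)}{\operatorname{vol}\mathcal Z}.$$
By Definition 1,
$$k(v)+d\log(r_v/r)=d\beta+o(d).\tag{5}$$
The quantity $L$ is the cost of describing the noise. When $\delta>0$ it cancels from our estimates, so we never need to evaluate it.

When $\delta=0$, write $\rho=\sqrt{n/(2\pi)}$ and $\eta_\pm=(1\pm\epsilon)\eta$. Note that $\rho/r=(1+o(1))\eta/\sigma$. By Lemma 2(b), with high probability $L=d\log(\sigma/\eta)+o(d)$ and, for all $c$ and $w$,
$$\|A(c-x)-w\|\le\eta_-\sqrt d\ \Rightarrow\ c\text{ feasible}\ \Rightarrow\ \|A(c-x)-w\|\le\eta_+\sqrt d.\tag{6}$$

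### B. A short description of the noise

**Proposition 1.** *With high probability, simultaneously for all $w$ with $\|z_v\|\le(1+\epsilon)r_v$,*
$$k(\hat c)\le d\beta+L+O(\epsilon d).$$

*Proof:* Let $\mathcal S=z_v+(1-2\epsilon)\mathcal Z$. We first find a deterministic $\tau\in[\epsilon r_v^2/d,\,2r_v^2/d]$ such that
$$\gamma_\tau(\mathcal S)\ge e^{-O(\epsilon d)}\,\frac{\operatorname{vol}\mathcal Z}{\operatorname{vol}\mathcal B(r_v)}.\tag{7}$$

If $\delta>0$, take $\tau=r_v^2/d$. Since $\mathcal Z\subset\mathcal B(\sqrt n)$ and $\sqrt n=o(r_v)$, we have $\mathcal S\subset\mathcal B((1+2\epsilon)r_v)$. By (1), $\varphi_\tau\ge e^{-O(\epsilon d)}/\operatorname{vol}\mathcal B(r_v)$ on this ball, which gives (7).

If $\delta=0$, take
$$s=(1-4\epsilon)^2\rho^2/d,\qquad \tau=(1+\epsilon)^2r_v^2/d-s.$$
This $\tau$ is in the required range because $\rho\le(1+o(1))r_v$. By Lemma 2(b), $\mathcal S$ contains $z_v+\mathcal B((1-3\epsilon)\rho)$. The Gaussian measure of a ball decreases as its center moves away from the origin, so we may assume $\|z_v\|^2=d(\tau+s)$. Completing the square gives
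$$\varphi_\tau(z_v-p)\,\varphi_s(p)=\varphi_{\tau+s}(z_v)\,q(p),$$
where $q$ is the Gaussian density with mean $sz_v/(\tau+s)$ and covariance $s\tau I/(\tau+s)$. Under $q$, the variable $\|p\|^2$ has mean $ds$ and variance $O(ds^2)$. Dividing by $\varphi_s(p)$ and integrating over the shell $|\|p\|^2-ds|\le d^{2/3}s$, which lies in $\mathcal B((1-3\epsilon)\rho)$, we obtain
$$\gamma_\tau(\mathcal S)\ge e^{-o(d)}\Big(\frac s{\tau+s}\Big)^{d/2}=e^{-O(\epsilon d)}(\rho/r_v)^d.$$
This is (7).

Next we pass to the lattice. In both cases $\tau\ge\epsilon\sigma^2/n$, so $\tau/\log n\to\infty$. By Lemma 2(a), there is a constant $\alpha>0$ such that $\mathcal B(3\alpha\sqrt d)\subset\epsilon\mathcal Z$ with high probability. Lemma 3 then shows that the right side of (7) is also a lower bound on $\nu_\tau(\mathcal U)$, where
$$\mathcal U=\{\ell\in\mathbb Z^n:\ \Pi\ell\in z_v+(1-\epsilon)\mathcal Z\}.$$

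Apply Lemma 4 with $N=e^{C\epsilon d}\operatorname{vol}\mathcal B(r_v)/\operatorname{vol}\mathcal Z$, where $C$ is a large absolute constant. Some $\ell_i$ then lies in $\mathcal U$. By (4), $v+\ell_i$ is feasible, and $k(v+\ell_i)\le k(v)+\log N+o(d)$. Now use (5). $\square$

### C. Proof of Theorems 1 and 2

By conditioning, we may take $w$ deterministic with $\|w\|^2/(d\sigma^2)\to1$.

By Lemma 2(c), $\|z\|/r\to1$ in probability and, given $\mathcal R$, the direction of $z$ is uniform. Together with Lemma 1(a), applied to $x-v$, this gives $\|z_v\|/r_v\to1$ in probability. Hence Proposition 1 applies.

*Case $\delta>0$.* Let $\mathcal E$ be the event $|\|z\|/r-1|\le\epsilon$. For $c\in\mathbb Z^n$, define the deterministic quantity
$$\pi(c)=\mathrm P\big(\big|\|\Pi(c-x)\|/r-1\big|\le2\epsilon\big).$$
If $c$ is feasible and $\mathcal E$ holds, then the event defining $\pi(c)$ occurs, by (4) and $\sqrt n=o(r)$. That event and $L$ depend only on $\mathcal R$. Given $\mathcal R$, the density bound in Lemma 2(c) yields
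$$\mathrm P\big(z\in\Pi(c-x)+\mathcal Z,\ \mathcal E\mid\mathcal R\big)\le\frac{n\operatorname{vol}\mathcal Z}{\operatorname{vol}\mathcal B((1-\epsilon)r)}=e^{-L+O(\epsilon d)}.$$
Cells with $\pi(c)=0$ are almost surely infeasible on $\mathcal E$. For the others, Kraft's inequality gives
$$\mathrm E\sum_c\frac{e^{L-k(c)}}{\pi(c)}\,\mathbb 1\{c\text{ feasible},\ \mathcal E\}\le e^{O(\epsilon d)}.$$
By Markov's inequality, with high probability every feasible $c$ satisfies
$$k(c)\ge L-\log\pi(c)-O(\epsilon d).$$
Comparison with Proposition 1 gives $-\log\pi(\hat c)\le d\beta+O(\epsilon d)$. By Lemma 1(a), it follows that
$$\Lambda(t')\le\beta+O(\epsilon)\tag{8}$$
for some $t'=(1+O(\epsilon))\|\hat c-x\|^2/\sigma_*^2$.

*Case $\delta=0$.* For each $c$, set $t_c=d(\eta_+^2+\|c-x\|^2)/\|w\|^2$. By Lemma 1(b),
$$\mathrm P\big(\|A(c-x)-w\|\le\eta_+\sqrt d\big)\le(\eta/\sigma)^de^{-d\Lambda(t_c)+O(\epsilon d)}.$$
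Using (6) and the inequalities of Kraft and Markov as before, with high probability every feasible $c$ satisfies
$$k(c)\ge d\log(\sigma/\eta)+d\Lambda(t_c)-O(\epsilon d).$$
Proposition 1 again gives (8), now with $t'=(1+O(\epsilon))(\|\hat c-x\|^2+\eta^2)/\sigma_*^2$.

In both cases, the inequality $\Lambda(t)\ge\frac12(\log t-1)$ turns (8) into $t'\le e^{1+2\beta+O(\epsilon)}$. Since $\epsilon$ is arbitrary, Theorem 1 follows. If $\beta\to0$, then (8) forces $t'=1+O(\sqrt\epsilon)$, which proves Theorem 2. $\square$

## V. Adversarial noise

We now draw $A$ first and consider every noise vector in
$$\mathcal W=\{w\in\mathbb R^d:\|w\|\le\sigma\sqrt d\}.$$
Let $\mu$ be the uniform distribution on $\mathcal W$. Let $\mathcal W_t$ be the set of $w\in\mathcal W$ for which $\|\hat x-x\|^2\ge t\sigma^2$. The next theorem holds whether this inequality is required of some minimizer or of every minimizer.

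**Theorem 3.** *Assume $\delta=\theta=0$ and $\beta\to0$. Let $t_*=e\sigma^2/\eta^2$, and fix $\epsilon_0\in(0,1)$.*

*(a) With high probability, $\mathcal W_{(1+\epsilon_0)t_*}$ is empty.*

*(b) For every deterministic sequence $t$ with $1\le t\le(1-\epsilon_0)t_*$,*
$$d^{-1}\log\mu(\mathcal W_t)+\Lambda(t)\to0\qquad\text{in probability.}$$

*In particular, with high probability and in the original units,*
$$\sup_{w\in\mathcal W}\|\hat x-x\|=(1+o(1))\frac{\sqrt e\,\sigma^2}{\eta}=(1+o(1))\sqrt{2\pi ed}\;\frac{2^m\sigma^2}{n}.$$

For example, take $2^m=n$ and $\sigma$ fixed. A typical noise vector causes an error of about $\sigma$, while the worst one of the same energy causes an error of about $\sqrt{2\pi ed}\,\sigma^2$. The adversary succeeds by choosing $w$ close to $Ah$, where $h$ is a long vector that $A$ happens to shrink and that is cheaper to describe than typical noise.

*Proof:* Since $\beta\to0$, we have $k(v)=o(d)$ and $\|x-v\|=o(\sigma)$. With high probability, $\|A(x-v)\|=o(\sigma\sqrt d)$. By Lemma 2(b), it follows that $\|z_v\|\le(1+\epsilon)r_v$ for every $w\in\mathcal W$. Proposition 1 therefore gives a deterministic
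$$k_1=d\log(\sigma/\eta)+O(\epsilon d)$$
such that, with high probability, $k(\hat c)\le k_1$ throughout $\mathcal W$.

*Upper bounds.* Let $t\ge1$, and let $X$ count the cells $c$ with
$$k(c)\le k_1,\qquad\|c-x\|\ge(1-\epsilon)\sigma\sqrt t,\qquad\|A(c-x)\|\le(1+\epsilon)\sigma\sqrt d.$$
By (6), every $w\in\mathcal W_t$ makes one of these cells feasible. At most $e^{k_1}$ cells satisfy the first condition. Lemma 1(a) and Markov's inequality give, with high probability,
$$X\le(\sigma/\eta)^de^{-d\Lambda(t)+O(\epsilon d)}.$$
Each cell is feasible on a set of $\mu$-measure at most $(\eta_+/\sigma)^d$. This proves the upper bound in (b).

If $t=(1+\epsilon_0)t_*$, then $\Lambda(t)\ge\log(\sigma/\eta)+\frac12\log(1+\epsilon_0)$. For small $\epsilon$ this gives $X<1$, which proves (a).

*Lower bound.* Fix $0<\zeta\le\epsilon_0/12$, and take $\epsilon$ sufficiently small relative to $\zeta$. Set
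$$R=(1+3\zeta)\sigma\sqrt t,\quad\tau=R^2/n,\quad N=e^{-\zeta d}(\sigma/\eta)^d,\quad p_0=e^{-d\Lambda(R^2/\sigma^2)}.$$
Because $t\le(1-\epsilon_0)t_*$ and $t_*\to\infty$, we have $Np_0\ge e^{\zeta d}$ for large $n$.

Take $\ell_1,\dots,\ell_N$ from Lemma 4, and put $h_i=v+\ell_i-x$. Define
$$\mathcal I_0=\{i:\|\ell_i\|\ge(1-\epsilon)R\},\qquad \mathcal I=\Big\{i\in\mathcal I_0:\ 1-4\epsilon\le\frac{\|Ah_i\|}{\sigma\sqrt d}\le1-\epsilon\Big\}.$$
The set $\mathcal I_0$ is deterministic. For $i\in\mathcal I_0$ we have $\|h_i\|\ge(1-2\epsilon)R$, so Lemma 1(a) gives
$$\mathrm P(i\in\mathcal I)\le p_0e^{O(\epsilon d)}.\tag{9}$$

*Step 1: the set $\mathcal I$ is large.* Let $\mathcal S\subset\mathcal R$ be the shell with radii $(1-3\epsilon)r$ and $(1-2\epsilon)r$, and let $\mathcal S^+=\mathcal S+\mathcal B(3\sqrt d)$. Since $\sqrt d=o(r)$, Lemma 2(b) shows that every $i\in\mathcal I_0$ with $\Pi\ell_i\in\mathcal S^+$ belongs to $\mathcal I$. By (1) and Lemma 3,
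$$\nu_\tau(\Pi\ell\in\mathcal S^+)\ge e^{-o(d)}\gamma_\tau(\mathcal S)\ge p_0e^{-O(\epsilon d)}.$$

Short vectors contribute a negligible part of this probability. To see this, let $\tau'=(1-\epsilon)^2\tau$. On the set $\|\ell\|<(1-\epsilon)R$, we have $\nu_\tau(\ell)/\nu_{\tau'}(\ell)\le e^{-bn}$ for some $b=b(\epsilon)>0$. Lemma 3 also gives
$$\nu_{\tau'}(\Pi\ell\in\mathcal S^+)\le e^{o(d)}(2\pi\tau')^{-d/2}\operatorname{vol}\mathcal B(r)\le p_0e^{O(d)}.$$
The contribution is therefore at most $p_0e^{-bn+O(d)}$, and $d=o(n)$. Lemma 4 now yields, with high probability,
$$|\mathcal I|\ge Np_0e^{-O(\epsilon d)}.\tag{10}$$

*Step 2: the corresponding noise vectors overlap little.* For $i\in\mathcal I$, let $\mathcal D_i\subset\mathcal W$ be the ball with center $Ah_i$ and radius $\eta_-\sqrt d$. If $w\in\mathcal D_i$, then $v+\ell_i$ is feasible by (6), so
$$k(\hat c)\le k_2\triangleq\log N+\epsilon d.\tag{11}$$
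For such $w$, the norm of $z_v$ lies between $(1-6\epsilon)r$ and $2r$. Any $j$ with $w\in\mathcal D_j$ satisfies $\|\Pi\ell_j-z_v\|\le\rho$. Since $\sqrt d=o(\rho)$, Lemmas 3 and 1(b) give
$$\nu_\tau(\|\Pi\ell-z_v\|\le\rho)\le(\eta/\sigma)^de^{O(\epsilon d)}\le1/N.$$
By Lemma 4, no point lies in more than $e^{o(d)}$ of the balls $\mathcal D_i$.

*Step 3: nearer cells rarely compete.* Consider the deterministic set
$$\mathcal C=\{c:\ k(c)\le k_2,\ \|c-x\|\le(1+\zeta)\sigma\sqrt t\},\qquad|\mathcal C|\le e^{k_2}.$$
Call $w$ *covered* if $\|A(c-x)-w\|\le\eta_+\sqrt d$ for some $c\in\mathcal C$. If $w\in\mathcal D_i$ is not covered, then (6) and (11) show that every minimizer has squared error at least $t\sigma^2$.

Fix $c\in\mathcal C$ and $i\in\mathcal I_0$. Write $h=c-x=\lambda_ih_i+h^\perp$ with $h^\perp\perp h_i$. Then
$$|\lambda_i|\le\|h\|/\|h_i\|\le1-\zeta.$$
Take $w=Ah_i+p$, where $p$ is fixed and $\|p\|\le\eta_-\sqrt d$. We have
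$$Ah-w=Ah^\perp-\big((1-\lambda_i)Ah_i+p\big).$$
The Gaussian vector $Ah^\perp$ is independent of $Ah_i$. When $i\in\mathcal I$, the vector in parentheses has norm at least $(1-\lambda_i)(1-5\epsilon)\sigma\sqrt d$. By Lemma 1(b) and (9),
$$\mathrm P\big(i\in\mathcal I,\ \|Ah-w\|\le\eta_+\sqrt d\big)\le p_0(\eta/\sigma)^d(1-\lambda_i)^{-d}e^{O(\epsilon d)}.\tag{12}$$

If $\lambda_i>2\epsilon$, then $\langle\ell_i,h/\|h\|\rangle\ge\epsilon R$. By the tail bound in Lemma 3 and by Lemma 4, this holds for at most
$$2Ne^{-\epsilon^2n/3}+e^{o(d)}\le\zeta^dN$$
indices. The last inequality uses $n/d\to\infty$ and $(\log N)/d\to\infty$. Consequently,
$$\sum_{i\in\mathcal I_0}(1-\lambda_i)^{-d}\le N(1-2\epsilon)^{-d}+N.$$
Average (12) over $p$, and sum over $i$ and $c$. Since $e^{k_2}(\eta/\sigma)^d=e^{-\zeta d+O(\epsilon d)}$, we obtain
$$\mathrm E\sum_{i\in\mathcal I}\frac{\mu\{w\in\mathcal D_i:\ w\text{ covered}\}}{\mu(\mathcal D_i)}\le Np_0e^{-\zeta d+O(\epsilon d)}.$$

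By Markov's inequality and (10), with high probability this sum is at most $|\mathcal I|/2$. Using the overlap bound of Step 2,
$$\mu(\mathcal W_t)\ge e^{-o(d)}|\mathcal I|(\eta_-/\sigma)^d\ge p_0e^{-\zeta d-O(\epsilon d)}\ge e^{-d\Lambda(t)-O(\zeta d)}.$$
Since $\zeta$ is arbitrary, (b) follows. Parts (a) and (b) together give the worst-case error. $\square$

Because the bad noise vectors are so rare, adding more noise defeats the adversary.

**Corollary 2.** *Under the assumptions of Theorem 3, let $w\in\mathcal W$ depend arbitrarily on $A$, and draw $g\sim\mu$ independently. With high probability, MCP applied to $y+g$ has squared error less than $16e\sigma^2$.*

*Proof:* Given $A$ and $w$, the vector $w+g$ has density at most $2^d$ relative to the uniform law on $2\mathcal W$. Apply Theorem 3(b) with noise level $2\sigma$ and $t=4e$, and note that $\Lambda(4e)>\log2$. $\square$

## VI. Related work

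The earlier noisy variants of MCP known to us take a tuning parameter. It is a complexity bound or a residual tolerance in [3], [4], and a Lagrange weight in the penalized estimators of [5], [6]. Donoho's Kolmogorov sampler [7] likewise uses the noise variance. The recovery guarantees of [3], [4] are upper bounds. Theorem 1 removes the tuning parameter, and Theorems 2 and 3 determine the error asymptotically.

The closest work is by Manoj and Srebro [8], who study the shortest program that interpolates noisy binary labels. For label noise $p$, they prove that its test error tends to $2p(1-p)$. Zhu and Srebro [9] study penalized rules in the same classification setting. The case $\delta=\theta=0$ of Theorem 2 is a regression counterpart of the result in [8], since the prediction error on a fresh measurement is $2\sigma^2$.

We follow the outline of [8]: construct a short interpolator, then control all interpolators that are as short. Describing a good random codebook as the first one found by exhaustive search is also used there, and by Vereshchagin and Vitányi [10]. In our setting, the cost per measurement is unbounded, and the noise must be stored in a lattice vector whose cell has a random projection. The dependence on $\delta$ and $\theta$, and the instability in Theorem 3, have no counterpart in [8].

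For basis pursuit with equality constraints, Wojtaszczyk [11] proved stability against all noise vectors using a quotient property. Proposition 1 plays a similar role here, but Theorem 3 shows that the corresponding uniform stability fails for MCP. For sufficiently sparse signals, independent noise and $n\gg d$, Wang, Donhauser and Yang [12] showed that basis pursuit has squared error about $\sigma^2/\log(n/d)$. Thus, at fine resolution, the shortest exact solution is worse than the least $\ell_1$-norm solution under both noise models. The row-space error shared by all interpolators is studied in [13].

The Poisson summation argument in Lemma 3 is the smoothing technique for lattice Gaussians developed by Micciancio and Regev [14].

## VII. Conclusion

The original MCP needs no modification to be stable under independent noise. For simple signals at fine resolution, fitting that noise costs a squared error of $\sigma^2n/(n-d)$. Under adversarial noise, its error is asymptotic to $\sqrt e\,\sigma^2/\eta$, and random dithering restores stability.

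We do not claim that the factor $e$ in Theorem 1 is optimal. We have not determined the adversarial constant when $d$ is proportional to $n$, or the effect of confining the search to the cube when $x$ is near its boundary.

## Appendix A

**Lemma 1 (Concentration).**

*(a) Fix $h\ne0$, and let $Y$ be either $\|Ah\|^2/(d\|h\|^2)$ or $n\|\Pi h\|^2/(d\|h\|^2)$. Then $\mathrm P(Y\le1/t)\le e^{-d\Lambda(t)}$ for $t\ge1$, and $\mathrm P(Y\ge1/t)\le e^{-d\Lambda(t)}$ for $0<t\le1$.*

*(b) Let $g\sim\mathcal N(0,I_d)$, $R\ge0$, $s>0$ and $\|b\|=\xi\sqrt d>0$. Then*
$$\mathrm P(\|Rg-b\|\le s\sqrt d)\le(s/\xi)^d\exp\big(-d\Lambda((s^2+R^2)/\xi^2)\big).$$

*Proof:* Part (a) is the chi-square Chernoff bound together with [15, Lemma 2.2]. In (b), Markov's inequality bounds the probability by
$$e^{d/2}\,\mathrm Ee^{-\|Rg-b\|^2/(2s^2)}=\Big(\frac{es^2}{s^2+R^2}\Big)^{d/2}\exp\Big(-\frac{d\xi^2}{2(s^2+R^2)}\Big).\qquad\square$$

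**Lemma 2 (Geometry of the measurements).**

*(a) There is $a=a(\delta)>0$ such that $\mathcal B(a\sqrt n)\subset\mathcal Z$ with high probability.*

*(b) If $\delta=0$, then with high probability all singular values of $A$ are $(1+o(1))\sqrt n$. Moreover, $A[-\frac12,\frac12]^n$ lies between centered balls of radii $(1\pm o(1))n/\sqrt{2\pi}$, and $\mathcal Z$ lies between the balls $\mathcal B((1\pm o(1))\rho)$.*

*(c) Fix $w\neq0$. Given $\mathcal R$, the vector $z=A^+w$ is rotationally invariant in $\mathcal R$, and $\|w\|^2/\|z\|^2\sim\chi^2_{n-d+1}$. For large $n$, its density at a point of norm $s$ is at most $n/\operatorname{vol}\mathcal B(s)$.*

*Proof:* The support function of $\mathcal Z$ at $u\in\mathcal R$ is $\|u\|_1/2$. Kashin's theorem [16, Ch. 6] states that a uniformly random subspace of dimension at most $\delta'n$, for fixed $\delta'<1$, satisfies $\|u\|_1\ge a'(\delta')\sqrt n\|u\|$ throughout, with high probability. This proves (a).

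For (b), the Gaussian singular value bounds and the Dvoretzky–Milman theorem [17, Chs. 7 and 11] give
$$\|A^Tp\|=\sqrt n+O(\sqrt d),\qquad\|A^Tp\|_1=n\sqrt{2/\pi}+O(\sqrt{nd})$$
uniformly over unit vectors $p$, with high probability. The support function of $A[-\frac12,\frac12]^n$ is $\|A^Tp\|_1/2$, and $A$ maps $\mathcal Z$ bijectively onto this set.

For (c), rotational invariance of $A$ shows that $AA^T$ is independent of $\mathcal R$ and that $z$ is conditionally rotationally invariant. The law of $\|z\|^2=w^T(AA^T)^{-1}w$ is [18, Theorem 3.2.12]. It follows that $\log\|z\|$ has density $O(\sqrt n)$. The density of $z$ is this density divided by $d\operatorname{vol}\mathcal B(s)$. $\square$

**Lemma 3 (Projected lattice Gaussians).** *Let $\tau$ be deterministic with $\tau/\log n\to\infty$. The normalizing constant of $\nu_\tau$ is $(1+o(1))(2\pi\tau)^{n/2}$, and $\nu_\tau(\langle\ell,u\rangle\ge s)\le e^{-s^2/(2\tau)}$ for all unit vectors $u$ and all $s\ge0$.*

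*Fix $\alpha,C>0$, and write $\mathcal S^+=\mathcal S+\mathcal B(3\alpha\sqrt d)$. With high probability, uniformly over closed sets $\mathcal S\subset\mathcal B(C\sqrt{d\tau})$,*
$$\nu_\tau(\Pi\ell\in\mathcal S^+)\ge e^{-o(d)}\gamma_\tau(\mathcal S),\qquad\nu_\tau(\Pi\ell\in\mathcal S)\le e^{o(d)}\gamma_\tau(\mathcal S^+).$$

*Proof:* By Poisson summation, the $\mathcal N(u,\Sigma)$ density summed over $\mathbb Z^n$ equals
$$\sum_{j\in\mathbb Z^n}e^{-2\pi^2j^T\Sigma j}\cos(2\pi\langle j,u\rangle).\tag{A-1}$$
For $\Sigma=\tau I$, this is $1+o(1)$ and is largest at $u=0$. The first fact gives the normalizing constant. The second gives $\mathrm E_{\nu_\tau}e^{\langle\ell,u\rangle}\le e^{\tau\|u\|^2/2}$ after completing the square, and hence the tail bound.

For $s\in\{\alpha^2,2\alpha^2\}$, let $f_s(p)=\sum_\ell\nu_\tau(\ell)\varphi_s(p-\Pi\ell)$. As a function of $\ell\in\mathbb R^n$, the product
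$$(2\pi\tau)^{-n/2}e^{-\|\ell\|^2/(2\tau)}\varphi_s(p-\Pi\ell)$$
equals $\varphi_{\tau+s}(p)$ times a Gaussian density with covariance $\frac{s\tau}{s+\tau}\Pi+\tau(I-\Pi)$. By (A-1), for large $n$ and every $p$, the lattice sum of that density differs from one by at most
$$\Theta=\sum_{j\ne0}\exp\big(-\pi^2\alpha^2\|j\|^2-\tau\|j-\Pi j\|^2\big).$$

Fix $b\in(0,1)$. Lemma 1(a), applied to the random subspace $\mathcal R^\perp$, gives
$$\mathrm P\big(\|j-\Pi j\|^2\le b(1-d/n)\|j\|^2\big)\le(eb)^{(n-d)/2}.$$
Therefore
$$\mathrm E\Theta\le\sum_{j\ne0}e^{-b(1-d/n)\tau\|j\|^2}+(eb)^{(n-d)/2}(1+1/\alpha)^n.$$
The second term tends to zero if $b$ is small enough. The first tends to zero because $\tau/\log n\to\infty$. So with high probability $f_s=(1+o(1))\varphi_{\tau+s}$ everywhere, and thus $f_s=e^{o(d)}\varphi_\tau$ on $\mathcal B(2C\sqrt{d\tau})$.

The function $\varphi_{\alpha^2}-e^{-d}\varphi_{2\alpha^2}$ is negative outside $\mathcal B(3\alpha\sqrt d)$, and $\varphi_{\alpha^2}$ gives this ball mass at least $1/2$. Hence
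$$\mathbb 1\{\Pi\ell\in\mathcal S^+\}\ge\int_{\mathcal S}(\varphi_{\alpha^2}-e^{-d}\varphi_{2\alpha^2})(p-\Pi\ell)\,dp,$$
$$\mathbb 1\{\Pi\ell\in\mathcal S\}\le2\int_{\mathcal S^+}\varphi_{\alpha^2}(p-\Pi\ell)\,dp.$$
Averaging over $\ell\sim\nu_\tau$ proves both inequalities. $\square$

For the last lemma, a *test set* is an intersection of at most three sets, each of one of these forms:

- $\{\ell:q(\ell)\le0\}$, where $q$ is a real polynomial of degree at most two;
- $\{\ell:M\ell-p\in M[-b,b]^n\}$, where $M\in\mathbb R^{d\times n}$ has rank $d$, $p\in\mathbb R^d$ and $b>0$.

**Lemma 4 (Computable samples).** *Let $\tau\ge1$ be a power of $1+1/n$ and let $N$ be a power of two, with $\log(N\tau)\le(nm)^{O(1)}$. From $(n,d,\tau,N)$ one can compute $\ell_1,\dots,\ell_N\in\mathbb Z^n$ such that every test set $\mathcal U$ satisfies*
$$\tfrac12N\nu_\tau(\mathcal U)-D\le|\{i:\ell_i\in\mathcal U\}|\le2N\nu_\tau(\mathcal U)+D,$$
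*where $D=(nm)^{O(1)}=e^{o(d)}$. Moreover, $k(v+\ell_i)\le k(v)+\log N+o(d)$ for all $i$ and all $v\in\mathbb Z^n$.*

In our applications, $\tau$ and $N$ are rounded up to these forms. This changes the relevant densities and counts by bounded factors. The size condition follows from (3) and Lemma 2(a).

*Proof:* Let $\mathcal G=\{\ell\in\mathbb Z^n:\|\ell\|_\infty\le100nN\tau\}$. Then $\nu_\tau(\mathcal G^c)\le1/(2N)$, so we can compute a rational distribution $\nu'$ on $\mathcal G$ within total variation $1/N$ of $\nu_\tau$.

We count the distinct sets $\mathcal U\cap\mathcal G$. Each facet of $M[-b,b]^n$ is parallel to $d-1$ independent columns of $M$. Thus $u\in M[-b,b]^n$ if and only if
$$|\det(M_S,u)|\le b\sum_j|\det(M_S,M_j)|$$
for every set $S$ of $d-1$ columns. It follows that $\mathcal U\cap\mathcal G$ is determined by the signs of $2^{O(n)}|\mathcal G|$ polynomials of degree at most $d+1$ in $O(n^2)$ parameters.

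Any $s$ polynomials of degree at most $\Delta$ in $q$ real variables have at most $(O(s\Delta))^q$ sign patterns [19]. Hence the number $T$ of distinct sets satisfies $\log T=O(n^3\log(2nN\tau))$. Their list is computable, because the first-order theory of the reals is decidable [19].

A binomial variable $X$ with mean $\lambda$ satisfies $\mathrm Ee^X\le e^{2\lambda}$ and $\mathrm Ee^{-X}\le e^{-\lambda/2}$. It therefore lies outside $[\lambda/2-D',2\lambda+D']$ with probability at most $2e^{-D'}$. Take $D'=\lceil\log(3T)\rceil$. By the union bound, $N$ independent samples from $\nu'$ meet these bounds for all $T$ sets with positive probability. Exhaustive search finds the first such sequence, and we set $D=D'+2$ to account for the difference between $\nu'$ and $\nu_\tau$.

To describe $v+\ell_i$, give a shortest program for $v$, then $n,d,m$ and the exponents of $\tau$ and $N$, and finally $i$ in $\log_2N$ bits. The overhead is $O(\log(nm))=o(d)$. $\square$
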